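# Two-Sided Flexibility in Dynamic Matching Markets: A Sharp Threshold for Staying One-Sided

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform can pay agents on either side of its market to become flexible, that is, compatible with more partners. In static random graphs, very strong flexibility is often better split between the sides than concentrated on one. We show that this conclusion reverses when agents arrive and leave over time. We take the additive compatibility model of Freund, Martin and Zhao, with a flexibility budget of at most one. Both sides have the same Poisson arrival rate and the same exponential patience. The market is large, and the platform uses an optimal policy without knowing when agents will leave. If a flexible agent's compatibility parameter is at least 3/2 times that of a regular agent, then placing all flexibility on one side strictly beats every split. The constant 3/2 cannot be lowered. Below it, the equal split can be optimal, and so can an unequal split, but the one-sided allocation never loses more than 1.05 times as many agents as the best one. Finally, if the platform is warned of departures, the budget is below one and regular compatibility is small or large, then very strong flexibility again favors the equal split.

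## 1. Introduction

Freund, Martin and Zhao (2024) posed the following design problem. Each agent in a bipartite market is either regular or flexible, with a compatibility parameter $\alpha$ or $\alpha^f>\alpha$ respectively. Two agents on opposite sides are compatible with probability equal to the sum of their parameters divided by the market size $n$. A platform chooses the fractions $b_l$ and $b_r$ of flexible agents on the two sides, subject to $b_l+b_r=B\le 1$. Should it choose the *one-sided* allocation $(B,0)$, the *balanced* allocation $(B/2,B/2)$, or something in between?

Their market is static, and two effects compete in it. *Cannibalization* wastes edges on pairs of flexible agents and favors the one-sided allocation. *Asymmetry* strands the regular agents who share a side with all the flexible ones, and favors the balanced allocation when $\alpha^f$ is large.

We ask the same question when agents arrive continually and abandon if they wait too long. Two things change.

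- **Abandonment removes the asymmetry.** Every match takes one agent from each side, so the sides lose agents at the same rate. If departures cannot be foreseen, the two waiting pools then have the same average size under every allocation and every policy.
- **Flexibility can be held in reserve.** By serving regular agents first, the platform keeps flexible agents waiting for later arrivals. A reserve has decreasing returns, so two small ones can be worth more than one large one.

As a result, the static comparisons are reversed at both ends of the parameter range.

| Regime | Static market | Dynamic market |
|---|---|---|
| $B<1$, $\alpha>0$ small or large, $\alpha^f$ very large | balanced beats one-sided | one-sided is optimal |
| $B=1$, $\alpha^f$ slightly above $\alpha>0$ | one-sided beats balanced | balanced is optimal |

### 1.1. Why Study a Dynamic Market?

The problem comes from ride-hailing, delivery and freelancing. These platforms never see all their agents at once, and they seldom know when a waiting agent will give up. Freund et al. express the hope that their two effects persist in richer environments, and they name queueing models as a direction for research. Our results show that the answer depends on what the platform knows about departures.

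### 1.2. Contributions

All results concern the large-market limit of the model in Section 2, which has equal arrival rates, equal exponential patience and $B\le1$. Every allocation is evaluated under its own optimal policy.

**1. A sharp threshold.** If $\alpha^f\ge\frac32\alpha$, the one-sided allocation strictly beats every split of the budget (Theorem 1). For all parameters its loss is within a factor 1.05 of the optimum. The loss of the balanced allocation can be asymptotically twice the optimum. The proof is analytic.

**2. The region below the threshold.** For $\alpha>0$, the balanced allocation is the unique optimum when $\alpha^f-\alpha$ is small. For small budgets we find the exact switching point, which shows that 3/2 is best possible (Theorem 2). There are also parameters for which neither allocation is optimal (Theorem 3). Thus the one-sided-or-balanced dichotomy, which Freund et al. conjectured for the static market, fails in the dynamic one.

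**3. The role of information.** With warnings of departures, the balanced allocation again beats the one-sided one in the first regime of the table (Theorem 4).

### 1.3. Related Work

**Flexibility allocation.** Flexibility design goes back to Jordan and Graves (1995). In the static model, Freund et al. (2024, Theorems 2 and 3) prove that one-sided beats balanced when $B=1$ and $\alpha=0$. They prove the opposite when $B<1$, $\alpha>0$ is small and $\alpha^f$ is large. Ameen, Sentenac and Yu (2026) derive a variational formula for the static matching rate. They extend the first comparison to all $\alpha$, and the second to large $\alpha$, and to all $\alpha>0$ when $2-2e/3\le B<1$. These results give the middle column of the table.

**Dynamic matching.** Our arrival and departure process is a bipartite, two-type version of that of Akbarpour, Li and Oveis Gharan (2020), who showed how valuable departure information is. Anderson et al. (2017) prove that greedy pairwise matching is asymptotically optimal in a homogeneous market without departures. Ashlagi et al. (2019) study priority for hard-to-match agents. Linear programs for match rates underlie the approximation algorithms of Collina et al. (2020) and Aouad and Saritaç (2022). This literature mainly designs policies for a given population, whereas we design the population.

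Our Proposition 1 is a tool built from ideas in this literature. Charging a match to its later arrival follows Anderson et al. Subset constraints on match rates are familiar from online stochastic matching (Huang and Shu 2021).

## 2. Preliminaries

### 2.1. Arrivals, Compatibility and Abandonment

Agents arrive on each side by independent Poisson processes of rate $n$. A left arrival is flexible with probability $b_l$ and a right arrival with probability $b_r$, where $b_l+b_r=B\in(0,1]$. Fix $\alpha^f>\alpha\ge0$ and put
$$c=2\alpha,\qquad d=\alpha^f-\alpha .$$
Independently for each pair, agents on opposite sides are compatible with probability $c/n$, $(c+d)/n$ or $(c+2d)/n$, according to whether zero, one or two of them are flexible. An unmatched agent abandons after an independent exponential time of mean one. The market starts empty.

### 2.2. Performance Measure

A *policy* may match any two compatible waiting agents at any time. It may randomize, and it sees the whole history, including types and the compatibility graph. It does not see future arrivals or remaining patience. The *loss* of an allocation is
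$$\ell_n(b_l,b_r)=1-\sup_{\text{policies}}\ \limsup_{t\to\infty}\frac{\mathbb E[\text{matches made by time }t]}{nt}.$$
We write $\ell=\lim_n\ell_n$. An allocation is *optimal* if it minimizes $\ell$ for the given $B$. By symmetry, $\ell(B,0)=\ell(0,B)$.

### 2.3. The Loss of an Allocation

Let $nX$ be the size of the pool on each side. Let $nx$ and $ny$ be the numbers of flexible agents waiting on the left and right. With $u=1-b_r$ and $u'=1-b_l$, define
$$
\begin{aligned}
g_0&=1+X-(u'+b_le^{-dX})e^{-cX-dy}-(u+b_re^{-dX})e^{-cX-dx},\\
g_l&=1+X-x-u'e^{-cX-dy}-ue^{-c(X-x)}-b_re^{-(c+d)(X-x)},\\
g_r&=1+X-y-ue^{-cX-dx}-u'e^{-c(X-y)}-b_le^{-(c+d)(X-y)},\\
g_1&=1+X-x-y-u'e^{-c(X-y)}-ue^{-c(X-x)}.
\end{aligned}\tag{1}
$$
Each function is concave in $(X,x,y)$ and strictly increasing in $X$. Call $(X,x,y)$ *feasible* if $x,y\ge0$ and all four functions are nonnegative.

**Proposition 1.** *The limit $\ell(b_l,b_r)$ exists and is the minimum of $X$ over feasible points. Every feasible point has $x,y\le X$, and some minimizer has $g_l=g_r=0$.*

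The proof is in Appendix A. The equalities $g_l=g_r=0$ say that arrivals give priority to regular partners. At such a point, $g_1$ is the rate of matches between two flexible agents, and $g_0$ is the rate at which such matches are declined.

## 3. Cannibalization Without Asymmetry

In a static market, the one-sided allocation leaves $(1-B)n$ regular agents facing $n$ regular agents, and this lopsided submarket matches poorly. In a dynamic market, very flexible agents hardly wait. Both pools then consist of about $nX$ regular agents, whatever the split. The platform must still either let flexible agents consume one another or decline those matches. Both options are costly.

**Theorem 1.** *Let $b_l,b_r>0$ and $b_l+b_r=B\le1$.*

1. *If $\alpha^f\ge\frac32\alpha$, then $\ell(B,0)<\ell(b_l,b_r)$.*
2. *For all $\alpha^f>\alpha\ge0$, we have $\ell(B,0)\le1.05\,\ell(b_l,b_r)$.*
3. *If $\alpha=0$, then $\liminf_{\alpha^f\to\infty}\ell(\frac12,\frac12)/\ell(1,0)\ge2$.*

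**Proof sketch.** We take an optimal point for the split allocation and merge its two reserves into one. The merged market can run with smaller pools provided that one scalar inequality holds. A convexity argument reduces this inequality to two extreme platforms. One declines every match between flexible agents, and the inequality then holds for all parameters. The other accepts every such match, and this case produces the constant 3/2. The full proof is in Appendix B.

## 4. Flexibility Reserves

When $d$ is small, the benefit of flexibility is approximately proportional to $d(BX+x+y)$. The term $BX$ comes from flexible arrivals and does not depend on the split. The reserves $x$ and $y$ are strictly concave in $b_l$ and $b_r$. Splitting the budget therefore gains an amount of order $d$.

To state the switching point, let $X_0$ solve $2e^{-cX_0}=1+X_0$. Put $E=e^{-cX_0}$ and $J=1+cE$, and define
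$$H(d)=2(e^{dX_0}-1)+4dE-J+\frac{1+2cE}{J+dE}.$$

**Theorem 2.** *Fix $\alpha>0$.*

1. *For each $B\in(0,1]$ and all sufficiently small $d>0$, the balanced allocation is the unique optimum.*
2. *The function $H$ has a unique positive root $d_\star(\alpha)$, and $d_\star<\alpha/2$. Fix $d\ne d_\star$ and let $B$ be sufficiently small. If $d<d_\star$, the balanced allocation is the unique optimum. If $d>d_\star$, only the one-sided allocations are optimal.*
3. *As $\alpha\to\infty$, $d_\star/\alpha\to1/2$. Hence the constant 3/2 in Theorem 1 cannot be lowered.*

The optimum need not jump directly from one allocation to the other.

**Theorem 3.** *Let $B=1$, $\delta=\log2/\log(16/9)-1$ and $\alpha^f=(1+2\delta)\alpha\approx1.409\,\alpha$. For all sufficiently large $\alpha$, neither the balanced nor the one-sided allocation is optimal.*

Both theorems are proved in Appendix C.

## 5. Managerial Implications of Departure Information

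Suppose now that the platform is warned when an agent is about to abandon and may still match that agent, as in Akbarpour et al. (2020). Denote the loss by $\ell_n^{\rm w}$. Pool sizes are no longer tied to losses. A reserve on one side can rescue departing agents on the other, and rescuing both sides takes two reserves.

**Theorem 4.** *Fix $B\in(0,1)$. Suppose that $\alpha>0$ is sufficiently small or that $\alpha\ge(\log2)/B$. Then, for all sufficiently large $\alpha^f$,*
$$\limsup_n\ell^{\rm w}_n(B/2,B/2)<\liminf_n\ell^{\rm w}_n(B,0).$$

The proof is in Appendix D. For the same parameters, Theorem 1 gives the opposite ranking without warnings. A platform should therefore decide on flexibility incentives together with its investment in predicting departures.

## 6. Conclusion

In a large symmetric dynamic market with unforeseen departures, the one-sided allocation is optimal once flexibility raises an agent's compatibility parameter by half. It is nearly optimal otherwise. Three questions remain open.

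- For $1<\alpha^f/\alpha<3/2$, we have not determined the exact optimum at every budget.
- Our proof uses equal arrival rates and equal patience. Without them, the platform must also choose which side to make flexible.
- With warnings, we compare only two allocations, and only for large $\alpha^f$.

## Appendix A. Proof of Proposition 1

### A.1. A drift bound

**Lemma 1.** *Let $Q\ge0$ be an integer coordinate, with finite moments, of a stationary Markov chain. Fix $x>0$ and $m\ge0$, and put $K=\lceil nx\rceil$. Suppose that $Q$ moves by $\pm1$, upward at a rate between $n(x+m)$ and $n$, and downward at rate at most $Q+nm+1$. Then $\mathbb E(K-Q)^+=O(\sqrt n)$.*

*Proof.* Let $Z=(K-Q)^+$. When $Z\ge1$, the upward rate minus the downward rate is at least $Z-2$. When $Q\le K$, their sum is at most $2n+2$. So the drift of $Z^2$ is at most $-2Z(Z-2)+2n+2$. Its stationary mean is zero, which gives the claim. ∎

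### A.2. A program for the match rates

Index the four types (side and flexibility) by $i$ and $j$. Let $n\lambda_i$ be the arrival rates and $c_{ij}/n$ the compatibility probabilities, with $c_{ij}=0$ on the same side. Let $M^\star$ be the maximum of $M=\sum_{i,j}m_{ij}$ over nonnegative $x_j,m_{ij}$ satisfying
$$x_j+\sum_i(m_{ij}+m_{ji})=\lambda_j,\qquad \sum_{j\in S}m_{ij}\le\lambda_i\Big(1-e^{-\sum_{j\in S}c_{ij}x_j}\Big)\tag{2}$$
for all types and all sets $S$ of types. We show that $\ell_n\to1-M^\star$.

*No policy does better.* Fix a policy and a horizon $t$. Let $Q_j$ count the waiting agents of type $j$, and let $nx_j$ be the time average of $\mathbb EQ_j$. Let $nt\,m_{ij}$ be the expected number of matches whose later arrival has type $i$ and whose earlier arrival has type $j$.

The expected number of type-$j$ abandonments is $ntx_j$, and $\mathbb EQ_j(t)\le n$. So the equations in (2) hold up to $O(1/t)$.

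The earlier agent of a match was waiting when the later one arrived. An arrival of type $i$ finds a compatible agent with type in $S$ with conditional probability $1-\prod_{j\in S}(1-c_{ij}/n)^{Q_j}$. This is concave in the counts. By Jensen's inequality, the inequalities in (2) hold with $-n\log(1-c_{ij}/n)$ in place of $c_{ij}$. Taking limit points as $t\to\infty$ and then as $n\to\infty$ gives $\liminf\ell_n\ge1-M^\star$.

*Some policy does as well.* Take a solution of (2), and give type $j$ exactly $K_j=\lceil nx_j\rceil$ slots. Fill them with the longest-waiting agents of that type. Fill any remaining slots with dummies, whose compatibilities the platform simulates.

An arrival of type $i$ has a compatible slot with type in $S$ with probability at least $\sum_{j\in S}m_{ij}/\lambda_i$. By the max-flow min-cut theorem, there is a randomized rule that selects at most one type having a compatible slot, and selects $j$ with probability exactly $m_{ij}/\lambda_i$. The platform picks a compatible slot of that type uniformly. It makes the match if the occupant is real. Otherwise the arrival waits.

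The counts form a Markov chain dominated by infinite-server queues, so they have a stationary law with finite moments. Arrivals of type $i$ take agents of type $j$ at rate $nm_{ij}\min(Q_j,K_j)/K_j$. (If $x_j=0$, then $m_{ij}=0$.) Lemma 1 applies to $Q_j$ with $m=\sum_im_{ij}$. The match rate is therefore $nM-O(\sqrt n)$.

### A.3. Reduction to four constraints

Direct subtraction in (1) gives
$$\Gamma:=g_0+g_1-g_l-g_r=b_le^{-(c+d)(X-y)}\big(1-e^{-(c+2d)y}\big)+b_re^{-(c+d)(X-x)}\big(1-e^{-(c+2d)x}\big),\tag{3}$$
$$
\begin{aligned}
g_1-g_r&=b_le^{-(c+d)(X-y)}-x-ue^{-cX}(e^{cx}-e^{-dx}),\\
g_1-g_l&=b_re^{-(c+d)(X-x)}-y-u'e^{-cX}(e^{cy}-e^{-dy}).
\end{aligned}\tag{4}
$$
If $x>X$, then $g_l<0$, because $u+b_r=1$. The same holds for $y$ and $g_r$. So feasible points have $x,y\le X$.

*From (2) to (1).* In a solution of (2), each side has total pool $X=1-M$. Let $S$ be a set of left types and $U$ a set of right types. By inclusion–exclusion, the match rate between $S$ and $U$ is at least $\sum_{j\in S\cup U}(\lambda_j-x_j)-M$. Bounding it from above by (2) gives
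$$\sum_{i\in S}\lambda_ie^{-\sum_{j\in U}c_{ij}x_j}+\sum_{j\in U}\lambda_je^{-\sum_{i\in S}c_{ij}x_i}\le1-X+\sum_{j\in S\cup U}x_j .$$
Taking each of $S$ and $U$ to be either the regular type or both types gives the four constraints. So a feasible point with $X=1-M^\star$ exists, and by compactness the minimum of $X$ is attained.

*Some minimizer has $g_l=g_r=0$.* First let $u,u'>0$, and suppose that a minimizer has $g_l>0$.

- If $g_1>0$, a small increase of $x$ makes all four functions positive.
- If $g_1=0$, then $g_0>0$ by (3) and $y>0$ by (4). A small decrease of $y$ makes all four functions positive.

In both cases $X$ can then be lowered, a contradiction. Hence $g_l=0$, and by symmetry $g_r=0$.

The remaining case is the allocation $(1,0)$ or its mirror image. There, $g_r\ge0$ and $x\le X$ give $2e^{-(c+d)X}\le1+X$. At the value of $X$ that gives equality, the point $(X,X,0)$ makes all four functions vanish.

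*From (1) to (2).* At such a minimizer, $g_0+g_1=\Gamma$. Use the pools $X-x,\ x,\ X-y,\ y$. Let an arrival of type $i$ find type $j$ available with probability $1-e^{-c_{ij}x_j}$, independently over $j$. It takes a regular partner if it can, and otherwise a flexible one. However, a match between two flexible agents is accepted only with probability $g_1/\Gamma$ (arbitrary if $\Gamma=0$).

The resulting rates satisfy the inequalities in (2). The equations $g_l=g_r=0$ are the balance equations of the regular types. Accepting every match would give total rate $1-X+g_0$, and matches are declined at rate $g_0$. So $M=1-X$, and the balance equations of the flexible types follow by subtraction. ∎

## Appendix B. Proof of Theorem 1

### B.1. The key inequality

Fix $\omega\ge0$ and $\kappa>0$. For $A<1$, define
$$s(A)=(1-A)^{-\omega},\quad N(A)=(1-A)^{-\omega-1},\quad h(A)=-\kappa\log(1-A),$$
$$\Phi(A)=s(A)-1+h(A),\qquad f(A)=s(A)-1+A=(1-A)(N(A)-1).$$
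The function $\Phi$ is convex and strictly increasing, with $\Phi(0)=0$. Unless stated otherwise, $s,N,h,f$ denote values at $A$, and $s',N',h',f'$ denote values at $A'$. Primes are never derivatives in this appendix.

**Lemma 2.** *Let $A,A'\in(0,1)$, $u,u'\ge0$ and $\beta,\beta'>0$, with $\bar u:=u+\beta\le1$ and $\bar u':=u'+\beta'\le1$. Suppose that*
$$\beta'N'=uf+h+F,\qquad \beta N=u'f'+h'+F,\tag{5}$$
$$0\le F\le\bar F:=\beta(N-1+A)+\beta'(N'-1+A').\tag{6}$$
*Put $T=u(s-1)+u'(s'-1)+h+h'+F$ and $W=\beta+\beta'-T$. Then $W<2$ and $2\Phi(W/2)\le T$. If $\omega\le4$, then $W<1$ and $\Phi(W)<T$.*

*Proof.* Adding the equations in (5) gives
$$W=\bar uA+\bar u'A'-(\bar F-F).\tag{7}$$
In particular $W<2$.

**Step 1: the case $F=0$.** We show that $W<1$ and $\Phi(W)<T$ for every $\omega$. By convexity this also gives $2\Phi(W/2)\le T$.

Define $p$ by $\Phi(p)=u(s-1)+h$, and define $p'$ likewise, so that $T=\Phi(p)+\Phi(p')$. We have $p>0$. Since $\Phi(uA)\le u\Phi(A)\le\Phi(p)\le\Phi(A)$, we also have $uA\le p\le A$.

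Put $\sigma=s(p)$ and $\tau=1-1/N(p)$, and similarly $\sigma'$ and $\tau'$. By (5), $\beta'\le(\Phi(p)+p)(1-\tau')$. Also $\Phi(p)+p\ge f(p)=\sigma\tau$. With the symmetric bounds, this gives
$$W\le p+p'-(\sigma+\sigma')\tau\tau'.\tag{8}$$

Let $w=\sigma+\sigma'-1$. Put $q=1-w^{-1/\omega}$ if $\omega>0$, and $q=p+p'-pp'$ if $\omega=0$. Since $w\le\sigma\sigma'$, in both cases $q\le p+p'-pp'$. Hence $h(q)\le h(p)+h(p')$. As $s(q)=w$, we get
$$\Phi(q)\le\Phi(p)+\Phi(p').\tag{9}$$

It remains to show that $W<q$. We have $pp'\le\tau\tau'$. So by (8) it suffices to prove that
$$p+p'-pp'-q<w\tau\tau'.$$
This is clear if $\omega=0$. Otherwise put $\delta=1/\omega$ and $\nu=1+\delta$. The left side equals
$$w^{-\delta}-(\sigma\sigma')^{-\delta}\le\delta w^{-\delta-1}(\sigma-1)(\sigma'-1).$$
Bernoulli's inequality gives $\tau=1-\sigma^{-\nu}\ge\nu(\sigma-1)/(1+\nu(\sigma-1))$. It also gives
$$(1+\nu(\sigma-1))(1+\nu(\sigma'-1))\le\big(1+\tfrac\nu2(w-1)\big)^2\le w^{\delta+2}.$$
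Thus $w\tau\tau'\ge\nu^2w^{-\delta-1}(\sigma-1)(\sigma'-1)$. Since $\nu^2>\delta$, the claim follows.

**Step 2: the case $F=\bar F$.** This step uses $\beta,\beta'>0$ and $\bar u,\bar u'\in(0,1]$, but not the signs of $u$ and $u'$. Substituting $u=\bar u-\beta$ and using $N-s=AN$, we get
$$\beta'(1-A')=\bar uf+h+\beta AN,$$
$$T=\bar u(s-1)+h+\bar u'(s'-1)+h'+\beta A(1+N)+\beta'A'(1+N').$$
Put $a=\bar uA$ and $a'=\bar u'A'$. Then $W=a+a'$ by (7). Also $a\le A$ and $\bar u(s-1)+h\ge\bar u\Phi(A)\ge\Phi(a)$.

For the rest of this step, $s,N,h,f$ denote values at $a$, and their primed versions denote values at $a'$. Define
$$k=\frac a{1-a},\qquad \gamma=\beta(1-a),\qquad G=f+h,$$
together with their primed versions, and let $\rho=kk'$. Then $s=(1+k)^\omega$ and $N=s(1+k)$. By monotonicity, the two displayed equations and their symmetric versions imply
$$\gamma'\ge G+\gamma kN,\qquad\gamma\ge G'+\gamma'k'N',\tag{10}$$
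$$T-\Phi(a)-\Phi(a')\ge\gamma k(1+N)+\gamma'k'(1+N').\tag{11}$$
In particular $T\ge\Phi(a)+\Phi(a')\ge2\Phi(W/2)$.

Now let $\omega\le4$. By (10), $\gamma(1-\rho NN')\ge G'+Gk'N'>0$, and symmetrically for $\gamma'$. So $\rho NN'<1$. Hence $\rho<1$, and $1-W=(1-a)(1-a')(1-\rho)$ is positive. Substituting the bounds on $\gamma$ and $\gamma'$ into (11) gives
$$T-\Phi(a)-\Phi(a')\ge\frac{G'kR+Gk'R'}{1-\rho NN'},$$
where $R=1+N+k'N(1+N')$ and $R'=1+N'+kN'(1+N)$. On the other hand, with $P=(s-1)(s'-1)$,
$$\Phi(W)-\Phi(a)-\Phi(a')=P+ss'\big((1-\rho)^{-\omega}-1\big)-\kappa\log(1-\rho).$$
It therefore suffices to prove three inequalities:
$$h'kR+hk'R'>-(1-\rho NN')\,\kappa\log(1-\rho),\tag{12}$$
$$f'kR+fk'R'\ge P+\omega\rho ss',\tag{13}$$
$$P+\omega\rho ss'\ge(1-\rho NN')\big[P+ss'\big((1-\rho)^{-\omega}-1\big)\big].\tag{14}$$

*Proof of (12).* We have $h'\ge\kappa k'/(1+k')$ and $R\ge2(1+k')$. So the left side is at least $4\kappa\rho$. The right side is at most $\kappa\rho$, since $-\log(1-\rho)\le\rho/(1-\rho)$.

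*Proof of (13).* Using $f'=s'-1+k'/(1+k')=(N'-1)/(1+k')$, we obtain the identity
$$f'kR=(s'-1)k(1+s)+(s'-1)k^2s+\rho\Big[\frac1{1+k'}+(1+k)(1+k')ss'^2\Big].$$
Add it to its symmetric version. We bound the three kinds of terms separately.

Since $\omega k\ge\log s\ge2(s-1)/(s+1)$ and $\omega\le4$, we have $k(1+s)\ge(s-1)/2$. So the two first terms sum to at least $P$.

The two brackets sum to at least
$$2-k-k'+(1+k+k')ss'(s+s')\ge2+ss'(s+s').$$
This proves (13) when $\omega\le1$.

When $\omega\ge1$, we have $s'-1\ge\omega k'$. Hence $(s'-1)k^2s\ge\rho s\log s\ge\rho(s-1)$. The second and third terms then sum to at least
$$\rho(s+s')(1+ss')\ge4\rho ss'\ge\omega\rho ss',$$
by the arithmetic–geometric mean inequality.

*Proof of (14).* If $\omega\le1$, use $(1-\rho)^{-\omega}-1\le\omega\rho/(1-\rho)$ and $NN'\ge1$.

If $\omega\ge1$, then $NN'\ge ss'\ge P\ge\omega^2\rho$. Together with $\rho NN'<1$, this gives $\omega\rho<1$. Bernoulli's inequality gives $(1-\rho)^{-\omega}-1\le\omega\rho/(1-\omega\rho)$. So the right side of (14) minus the left side is at most
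$$-\rho NN'P+ss'\omega\rho^2\,\frac{\omega-NN'}{1-\omega\rho}\le-\rho NN'P+ss'\omega^2\rho^2\le0 .$$

**Step 3: intermediate $F$.** Return to values at $A$ and $A'$. Hold $A,A',\bar u,\bar u'$ fixed and let $F$ vary. The equations in (5) become
$$\beta'N'+\beta f=\bar uf+h+F,\qquad\beta N+\beta'f'=\bar u'f'+h'+F.$$
Since $0<f<N$ and $0<f'<N'$, they determine $\beta$ and $\beta'$ as strictly increasing affine functions of $F$. So $T$ and $W$ are affine in $F$.

Lowering $F$ to zero raises $u$ and $u'$. By (5), $\beta$ and $\beta'$ stay positive, so $u,u'\le1$. Hence Step 1 applies at $F=0$.

If $W$ is nonincreasing in $F$, then $T=\beta+\beta'-W$ is increasing, and the conclusions pass from $F=0$ to the given $F$.

Otherwise, by (6) and (7), $W$ reaches $\bar uA+\bar u'A'$ at some value at least as large as the given $F$. Step 2 applies there. Each conclusion of the lemma describes a convex set of pairs $(W,T)$, so it holds at the given $F$ too. ∎

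### B.2. Proof of part 1

Take a minimizer $(X,x,y)$ for $(b_l,b_r)$ with $g_l=g_r=0$. Set
$$\omega=\frac cd,\quad\kappa=\frac{e^{cX}}d,\quad A=1-e^{-dx},\quad A'=1-e^{-dy},$$
$$\beta=b_re^{-dX},\quad\beta'=b_le^{-dX},\quad F=e^{cX}g_1 .$$
Multiplying (4) by $e^{cX}$ gives (5). Since $\bar F=e^{cX}\Gamma$, (3) gives (6). If $A=0$, then (5) gives $F=\beta'N'>\bar F$, a contradiction. So $A>0$, and likewise $A'>0$. Lemma 2 therefore applies, with
$$T=e^{cX}(1+X)-(2-B)>0,\qquad W=Be^{-dX}-T.$$

Now evaluate (1) for the allocation $(B,0)$ at $(X,z,0)$, and write $q=1-e^{-dz}$. We get
$$e^{cX}g_l=e^{cX}g_1=T-\Phi(q),\qquad e^{cX}g_r=e^{cX}g_0=q-W.\tag{15}$$
The condition $\alpha^f\ge\frac32\alpha$ says exactly that $\omega\le4$. So $\Phi(\max(W,0))<T$. Any $q$ slightly above $\max(W,0)$ makes all four functions positive. We can then lower $X$, which shows that $\ell(B,0)<X$. ∎

### B.3. Proof of part 2

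Keep the notation of B.2. We may assume that $\delta:=1/\omega<1/4$. If $W\le0$, take $q=0$ in (15) to get $\ell(B,0)\le X$. So assume $W>0$, and hence $T<1$.

Let $\sigma=s(W/2)$. Lemma 2 gives $2(\sigma-1)\le T$, so $\sigma\le3/2$. Put $q=1-(2\sigma-1)^{-\delta}$. The argument for (9), with $p=p'=W/2$, gives $\Phi(q)\le2\Phi(W/2)\le T$.

The quantity $W-q=1-2\sigma^{-\delta}+(2\sigma-1)^{-\delta}$ increases with $\sigma$. Therefore
$$W-q\le\big(1-(2/3)^\delta\big)^2+\delta\,2^{-\delta}\log(9/8)<0.0341,$$
because the middle expression increases on $0\le\delta\le1/4$.

Keep the corresponding $z$ and replace $X$ by $1.05X$. Then $g_l=g_1$ stays nonnegative. At the new point, $g_0=g_r$ satisfies
$$e^{0.05cX}g_0\ge(1+1.05X)e^{0.05cX}-(1+X+0.0341e^{-cX})\ge0.05(X+cX)-0.0341e^{-cX}.$$

For the original allocation, $g_0\ge0$, $x,y\le X$ and the arithmetic–geometric mean inequality give $1+X\ge2e^{-(c+3d/2)X}$. Hence $X+\frac{11}8cX\ge\log2$, and so $X+cX>3/8$. It follows that
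$$e^{cX}(X+cX)\ge X+cX+\tfrac38cX\ge\log2.$$
Since $0.05\log2>0.0341$, the new point is feasible. ∎

### B.4. Proof of part 3

Let $c=0$. By A.3, $X=\ell(1,0)$ solves $2e^{-dX}=1+X$, so $d\,\ell(1,0)\le\log2$. For the balanced allocation, $g_l+g_r\ge0$ and $e^{-dx}+e^{-d(X-x)}\ge2e^{-dX/2}$ give $e^{-dX/2}\le\frac12+X$. Hence $\liminf_{d\to\infty}d\,\ell(\frac12,\frac12)\ge2\log2$. ∎

## Appendix C. Proofs of the Results in Section 4

**Lemma 3.** *Let $(X,x,y)\in\mathbb R^3$ solve $g_0=g_l=g_r=0$. Suppose that some combination of these three functions with positive coefficients has zero derivatives in $x$ and $y$ at this point. Then $\ell=X$.*

*Proof.* The equation $g_0=g_l$ reads
$$x+ue^{-cX}(e^{cx}-e^{-dx})+b_re^{-(c+d)X}(e^{(c+d)x}-e^{-dx})=b_le^{-(c+d)X-dy}.$$
The left side has the sign of $x$, so $x\ge0$. Likewise $y\ge0$. By (3), $g_1=\Gamma\ge0$, so the point is feasible. The combination is concave and vanishes at the point, and its gradient points along the positive $X$-axis. So it is negative at every point with smaller $X$. ∎

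### C.1. Proof of Theorem 2

*Part 1.* At $d=0$, the three equations have the solution $X=X_0$, $x=\zeta(b_l)$, $y=\zeta(b_r)$. Here $\zeta$ is the inverse of $x\mapsto e^{cx}-1+x/E$, so $\zeta''<0$. The Jacobian is triangular with nonzero diagonal. The implicit function theorem extends the solution smoothly to small $d$, uniformly over the segment $b_l+b_r=B$.

We have $\partial_xg_0=dE+O(d^2)$, $\partial_xg_l=-(1+cEe^{cx})+O(d)$ and $\partial_xg_r=O(d)$, and symmetrically in $y$. Give $g_0$ the coefficient 1. The coefficient of $g_l$ required by Lemma 3 is then $dE/(1+cEe^{cx})+O(d^2)>0$, and likewise for $g_r$. So $\ell=X$ for small $d>0$.

Differentiating $g_0=0$ gives
$$\partial_dX\big|_{d=0}=-\frac{E\,\big(BX_0+\zeta(b_l)+\zeta(b_r)\big)}{1+2cE}.$$
This has a strictly positive second derivative along the segment. By smoothness, so does $X$ for small $d>0$. Since $X$ is symmetric, the midpoint is its unique minimizer.

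*Part 2.* We have $H(0)=-c^2E^2/J<0$. Since $J^2\ge1+2cE$, we have $H'\ge3E>0$. Also
$$H(c/4)=2(e^{cX_0/4}-1)+\frac{3cE}{4+5cE}>0.$$
So the root is unique and lies in $(0,c/4)=(0,\alpha/2)$. Theorem 1 covers $d\ge c/4$, so let $d<c/4$. Then $dE<J$.

At $b_l=b_r=0$, the three equations have the solution $(X_0,0,0)$. The gradients of $g_0,g_l,g_r$ there are
$$(1+2cE,\ dE,\ dE),\qquad(1+2cE,\ -J,\ dE),\qquad(1+2cE,\ dE,\ -J).$$
They are linearly independent, and the coefficients $(J-dE,\,dE,\,dE)$ satisfy the condition of Lemma 3. The solution and the positive coefficients extend smoothly to small $(b_l,b_r)$. So $\ell=X$ there.

At this solution, $g_1$ and both expressions in (4) equal $\Gamma$. Put $L=J+dE$ and $\chi=Ee^{-dX_0}/L$. To first order, (4) gives $x=\chi b_l$ and $y=\chi b_r$.

The functions $X$, $x+y$ and $\Gamma$ are symmetric in $(b_l,b_r)$. The quadratic Taylor term of such a function $\psi$ is a multiple of $B^2$ plus $[\psi]\,b_lb_r$, which defines $[\psi]$. Expanding (3), the sum of the equations in (4), and $g_1=\Gamma$ gives, in turn,
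$$
\begin{aligned}
{}[\Gamma]&=2L(c+2d)\chi^2,\\
L\,[x+y]&=E(c^2-d^2)\chi^2+2E(c+d)\chi+2L(c+d)\chi^2-2[\Gamma],\\
(1+2cE)\,[X]&=J\,[x+y]-Ec^2\chi^2-2Ec\chi+[\Gamma].
\end{aligned}
$$
Eliminating $[\Gamma]$ and $[x+y]$, and using $E=L\chi e^{dX_0}$, yields
$$(1+2cE)\,[X]=d\chi^2H(d).$$
Along the segment $b_l+b_r=B$, the second derivative of $X$ is $-2[X]+O(B)$. So for small $B$, the loss is strictly convex on the segment if $d<d_\star$, and strictly concave if $d>d_\star$. Symmetry gives the claim.

*Part 3.* As $c\to\infty$, $X_0\to0$ and $E\to1/2$. For fixed $\delta>0$, $e^{\delta cX_0}=E^{-\delta}$ stays bounded. Hence $H(\delta c)/c\to2\delta-\frac12$, and $d_\star/c\to1/4$. ∎

### C.2. Proof of Theorem 3

Here $d=\delta c$ and $0.2047<\delta<0.20472$. Rescale the variables by writing $(\xi,x,y)$ for $(cX,cx,cy)$. On bounded sets, each function in (1) converges uniformly as $c\to\infty$. Its limit $\hat g$ is obtained by setting $c=1$ and $d=\delta$ in the exponential terms and replacing the affine part by 1.

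By A.3, $c\,\ell(1,0)\to\xi_0=\log(16/9)$. Note that $e^{-\xi_0}=9/16$ and $e^{-\delta\xi_0}=8/9$.

*The balanced allocation.* Suppose that $\liminf c\,\ell(\frac12,\frac12)\le\xi_0$. By concavity and symmetry we may take $x=y$. By compactness and monotonicity in $\xi$, some $x\ge0$ satisfies all the limit constraints at $\xi_0$.

The constraint $\hat g_0\ge0$ says that $e^{\delta x}\ge17/16$. The constraint $\hat g_l\ge0$ says that
$$\tfrac9{32}\big(e^{-\delta x}+e^x+\tfrac89e^{(1+\delta)x}\big)\le1.$$
The left side increases in $x\ge0$. Evaluating it at $e^{\delta x}=17/16$ gives $(17/16)^{1/\delta}\le160/119$. This is false, because
$$\log(17/16)/\delta>0.2961>\log(160/119).$$

*An unequal split.* Take $(b_l,b_r)=(1-t,t)$ and $(\xi,x,y)=(\xi_0,\ \xi_0-at,\ vt)$. Up to $O(t^2)$,
$$\hat g_l=\big(a-\tfrac9{16}\big)t,\qquad\hat g_1=\big(a+\tfrac7{16}\big)t,$$
$$\hat g_0=\Big(\frac{\delta(v-a)}2-\frac1{144}\Big)t,\qquad\hat g_r=\Big(\frac7{16}-\frac{\delta a+(1+\delta)v}2\Big)t.$$
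For $a=0.5626$ and $v=0.6306$, all four coefficients are positive. Fix a small $t>0$. The four limit functions stay positive after a small decrease of $\xi$. Hence $\limsup c\,\ell(1-t,t)<\xi_0$, so this split beats both allocations for large $c$. ∎

## Appendix D. Proof of Theorem 4

*The one-sided allocation.* Consider a regular left agent. When it arrives, the number of right agents whose patience has not expired is Poisson with mean at most $n$. With probability at least $e^{-c}$, none of them is compatible with it. Independently, with probability $1/(1+c)$, no compatible agent arrives before its own patience expires. Hence
$$\ell_n^{\rm w}(B,0)\ge\frac{(1-B)e^{-c}}{1+c}.\tag{16}$$

*The balanced allocation.* Put $b=B/2$, and let $x_0>0$ solve $x_0=(1-b)(2e^{-cx_0}-1)$. Run the slot policy of A.2 on the regular agents alone. Use pool size $x_0$ and rate $(1-b)(1-e^{-cx_0})$ in each direction. This makes matches at rate $n(1-b-x_0)-o(n)$.

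Let $\eta=d^{-1/2}$, and take $d$ so large that $\eta<b$ and $1-e^{-d\eta}\ge\frac12$. Give the flexible agents $\lceil n\eta\rceil$ slots on each side, padded with dummies. Set
$$p=\min\Big(1-e^{-d\eta},\ \frac{b-\eta}{x_0}\Big),\qquad\pi=\frac{b-\eta-px_0}{2b}\in\big[0,\tfrac12\big].$$
Add two rules.

- When a regular agent holding a slot is about to abandon, it selects a compatible flexible slot on the other side with total probability $p$.
- A flexible arrival selects a compatible flexible slot on the other side with total probability $\pi$.

In both rules the slot is chosen uniformly, and the match is made if its occupant is real. The policy has not previously used these compatibilities. So a compatible slot exists with probability at least $1-e^{-d\eta}$, and both rules can be implemented. They do not affect the regular counts.

A flexible count $Q$ rises at rate at least $nb(1-\pi)=n(\eta+b\pi+px_0)$. It falls at rate at most $Q+n(b\pi+px_0)+1$. By Lemma 1, the expected fraction of dummy slots of every type tends to zero. The limiting match rate is therefore
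$$(1-b-x_0)+2px_0+2b\pi=1-\eta-(1-p)x_0 .$$
As $d\to\infty$, the loss of this policy tends to $(x_0-b)^+$.

It remains to compare this with (16). If $\alpha\ge(\log2)/B$, then $x_0<(\log2)/c\le b$, so the limiting loss is zero. As $c\to0$,
$$x_0-b=1-B-2c(1-b)^2+O(c^2),$$
whereas the right side of (16) is $1-B-2c(1-B)+O(c^2)$. Since $(1-b)^2>1-B$, the former is smaller for small $c>0$. ∎
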